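# Activation Prompts Relocated: When Shallow Layers Can Do What Deep Layers Do

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation prompt (AP) adapts a frozen network by adding one learned perturbation to the activations of a single layer. Experiments indicate that vision transformers (ViTs) are best prompted near the input and convolutional networks (CNNs) near the output. The existing theory for this finding compares two upper bounds in one two-layer model. We prove a general comparison between layers. Consider a residual network of any fixed depth in which each block contains one Gaussian weight matrix and is otherwise an arbitrary Lipschitz map. We show that every learner of a deep prompt can be converted into a learner of a shallower prompt that uses the same labeled data. On every task, their risks differ by at most two terms. One is the Procrustes distortion that the prompt causes in the blocks in between. The other vanishes when the number of tokens is small relative to the width. Neither term can be removed. For pre-normalization ViTs, the distortion can be confined to a vanishing fraction of the prompt's coordinates, and all the others can be moved to the first layer. We also show that the order reverses at a pooled transition without a skip connection. The proofs rest on a new property of Gaussian matrices: an $n\times n$ Gaussian matrix absorbs any adaptively chosen rotation that is described by $o(n^2)$ bits.

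## 1 Introduction

Visual prompting (**VP**) adapts a frozen model by adding a learned perturbation to its input (Elsayed et al., 2019; Bahng et al., 2022). Zhang et al. (2026) let the perturbation enter at any layer and call it an activation prompt (**AP**). Their central finding is that the choice of layer matters and depends on the architecture: ViTs favor shallow layers, and ResNets favor deep ones.

It is tempting to argue that a shallow prompt must be stronger, because the skip connections carry it to every later layer. However, it also changes the input of each block that it passes. A deep prompt is fitted to features that stay fixed, while a shallow prompt changes the features to which it is being fitted. For a prompt as large as the activations, this feedback is not a small perturbation. We ask:

> ***(Q)** Can a prompt at a shallow layer learn everything that a prompt at a deep layer can, from the same data? Which properties of the architecture decide this?*

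We answer **(Q)** by a construction that we call *relocation*. Given a network and a deep prompt trained for it in any way, we construct a second network with the same distribution. In the second network, the same prompt placed at an earlier layer produces nearly the same outputs. Since the two networks have the same law, this turns any deep learner into a shallow learner.

The work **most relevant** to ours is Theorem 1 of Zhang et al. (2026). It treats a two-layer, single-head ViT with prescribed weights, on inputs with $P$ tokens drawn from four patterns. It states that $\Theta(P)$ samples suffice for SGD at the first layer and $\Theta(P^2\log P)$ suffice at the second. Our results differ in three ways. *First*, two sufficient conditions do not order the layers, whereas we compare against every deep learner, including the best one. *Second*, we allow any depth, any data distribution and any Lipschitz loss. In exchange we assume one Gaussian matrix per block. *Third*, we identify situations in which the shallow preference fails. Our **contributions** are:

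- We prove that a Gaussian matrix absorbs adaptively chosen rotations, up to the optimal order of description length (Sec. 4).
- We prove the relocation theorem. For prompts of small distortion, the attainable risk and the sample complexity are monotone in the layer, up to a vanishing error. In ViTs, every prompt no larger than the positional embedding can be relocated, apart from a low-dimensional remainder (Sec. 5).
- We prove a reverse statement for CNN stems. In a family of networks with both a stem and a residual stage, the unique best place for a prompt is the first layer of that stage (Sec. 6).

## 2 Related Work

**Choice of the prompted layer.** Prompt depth has been studied empirically for ViTs (Jia et al., 2022), for language models (Liu et al., 2022) and for steering vectors (Y. Wang et al., 2026). Lee et al. (2023) and H. Wang et al. (2023) give two-layer examples in which a particular distribution shift is best corrected at a particular layer. We know of no earlier comparison between layers that holds for all tasks and all learners.

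**Theory of prompting.** Englert and Lazić (2022) reprogram random two-layer ReLU networks on Bernoulli and Gaussian data. Oymak et al. (2023) analyze prompt tuning for one attention layer. Hsu and Lai (2026) prove universal approximation by prompting a random attention layer, and Ye et al. (2026) give PAC bounds for input-level reprogramming. Each of these results fixes the location of the prompt.

**Probabilistic tools.** We use the transport inequality of Talagrand (1996). Combining transport with mutual information is familiar from the analysis of adaptive algorithms (Raginsky et al., 2016). That argument alone covers $o(n)$ bits, which is less than a prompt contains. To go further we compare a planted model with a null model through a second moment and concentration, in the spirit of Frieze (1990) and Achlioptas and Coja-Oghlan (2008). We bound the second moment by the normalizing integral of Shtarkov (1987). The outcome resembles the comparison of Gordon (1988), but the objective may depend on the matrix in any Lipschitz way. Sec. 6 uses Maurey's sampling argument (Pisier, 1981).

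## 3 Prompt Relocation: Design and Rationale

**Preliminaries.** Activations are $d\times P$ matrices with one column per token. For any matrix $A$ with $P$ columns, let $\|A\|=\|A\|_F/\sqrt P$. Images $x$ have law $\mu$, and $\|A\|_\mu=(\mathbb E_x\|A(x)\|^2)^{1/2}$. An $n\times q$ matrix is *normalized Gaussian* if its entries are independent $N(0,1/n)$ variables. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

**Model assumption.** A *residual stage* maps a square-integrable input $Z_0(x)$ to

$$Z_i=Z_{i-1}+F_i\big(W_iH_i(Z_{i-1})\big),\qquad i=1,\dots,L. \tag{1}$$

The $W_i$ are independent normalized Gaussian $n_i\times q_i$ matrices with $d\le n_i,q_i\le4d$. The map $H_i$ is 1-Lipschitz with $\|H_i\|\le1$, and $F_i$ is $K$-Lipschitz, both for the norm $\|\cdot\|$. Otherwise $Z_0$, $H_i$ and $F_i$ are arbitrary, and they are fixed independently of $W=(W_1,\dots,W_L)$. Put $\Gamma=(1+4K)^L$.

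In a pre-normalization ViT, $H_i$ normalizes the tokens. The matrix $W_i$ is the first MLP matrix or the stacked query, key and value matrix, and $F_i$ is the rest of the branch. Softmax attention with a bounded logit scale is Lipschitz on bounded tokens. Clipping its input tokens at norm 4 makes it globally Lipschitz, and has no effect unless $\|W_i\|_{\rm op}>4$, which is exponentially unlikely. Residual convolutional blocks have the same form.

**Problem setup.** A prompt is a $d\times P$ matrix $\delta$ with $\|\delta\|\le2$, so it may be as large as the activations. Prompting layer $l$ replaces $Z_l$ by $Z_l+\delta$ and continues with (1). The loss $\ell_a(Z_L,y)$ is $\Lambda$-Lipschitz in $Z_L$ for every label $y$ and every value of the trainable head $a$.

A *learner at layer $l$* is any randomized rule that maps $W$ and a labeled sample $S$ to a pair $(\delta,a)$. It may depend on $\mu$. Its *risk* is its population loss, averaged over $W$, $S$ and its own randomness.

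**Data assumption.** A task is any law of $(x,y)$ with image marginal $\mu$. We assume only that the task and the sample do not depend on $W$, and that risks are finite.

**Distortion.** The distortion of a prompt at block $i$ is

$$D_i(\delta)=\min_{O\text{ orthogonal}}\big\|H_i(Z_{i-1}+\delta)-O\,H_i(Z_{i-1})\big\|_\mu ,$$

where $Z_{i-1}$ is the unprompted activation. This is the Procrustes distance between two representations (Williams et al., 2021). It vanishes when the prompt preserves all inner products between features, however far it moves the features themselves.

**A warm-up.** Take one block and one image with a single unit token $z$. Let $H$ normalize and let $F$ be the identity. For a unit vector $v$, the prompt $\delta=v-z$ has zero distortion. Placed after the block it gives $v+Wz$, and placed before the block it gives $v+Wv$.

These outputs typically differ by a constant, so reusing a prompt in the same network fails. A deep learner may choose $v=\varphi(Wz)$ for any rule $\varphi$. To imitate it, a shallow learner needs an approximate solution of $v=\varphi(Wv)$ at which $Wv$ still looks like a typical Gaussian vector. The rule $\varphi$ need not be continuous. The next section provides such solutions.

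## 4 A Deep Dive into Relocation: Gaussian Matrices Absorb Rotations

A prompt of zero distortion rotates the features by some matrix $O$. Replacing $W$ by $WO^\top$ would undo this. But $O$ depends on $W$ through the learner, so $WO^\top$ need not be Gaussian. The following lemma shows that a true Gaussian matrix does almost as well.

**Lemma 1 (absorption).** *Let $W$ be an $n\times q$ normalized Gaussian matrix with $q\le4n$. Let $O$ be a random orthogonal $q\times q$ matrix that depends on $W$ arbitrarily and takes at most $e^B$ values, where $n\le B\le n^2/16$. Let $M\succeq0$ be a fixed matrix with $\operatorname{tr}M\le1$. On an extension of the probability space there is a normalized Gaussian matrix $\widehat W$ with*

$$\mathbb E\big\|(\widehat WO-W)M^{1/2}\big\|_F^2\le C\min\Big\{\frac{\log t}{t},\ \frac{(B^2\log n)^{1/3}}{n}\Big\},\qquad t=\log\frac{n^2}{B}.$$

In our application $M$ is the second-moment matrix of the features. The error tends to zero whenever $B=o(n^2)$, uniformly in $M$. This uniformity is the reason that no assumption on $\mu$ is needed.

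The order $n^2$ is optimal. Take $q=n$ and $M=I/n$, and let $O$ be a point of a $1/2$-net of the orthogonal group next to the polar factor of $W$. Then $B=O(n^2)$. The trace of $WO^\top$ has order $n$ and that of $\widehat W$ has order 1, so the error is at least a constant.

The proof is in Appx. A.1 and has two parts. We first plant $r$ prescribed Gaussian columns along an adaptively chosen frame. The second moment of the planted density involves two frames only through their $r\times r$ matrix of inner products. Planting therefore costs about $r^2$ nats, however much information the frame carries. We then plant the leading eigenvectors of $M$ repeatedly, at rapidly decreasing ranks, and choose the ranks so that little spectral mass lies just above them.

## 5 Theoretical Analyses for the Layer Effect

Assume $d\ge16P$, and define $\varepsilon>0$ by

$$\varepsilon^2=\min\Big\{\frac{\log\log(d/P)}{\log(d/P)},\ \Big(\frac{P^2}{d}\Big)^{1/3}\log d\Big\}.$$

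Thus $\varepsilon\to0$ whenever $P/d\to0$, and $\varepsilon$ decays polynomially in $d$ for fixed $P$. The condition $P\ll d$ says that the prompt has far fewer entries than one weight matrix.

**Theorem 1 (relocation).** *Let $0\le j<l\le L$. Let $S$ be independent of $W$, and let $\delta$ be a random prompt that depends on $(S,W)$ arbitrarily. Put*

$$\eta=\max_{j<i\le l}\big(\mathbb E\,D_i(\delta)^2\big)^{1/2}.$$

*There are weights $\widehat W$, equal to $W$ outside blocks $j+1,\dots,l$, such that $(S,\widehat W)$ has the same law as $(S,W)$ and*

$$\mathbb E\,\|\widehat Z_i-Z_i^\delta\|_\mu\le\Gamma(\eta+C\varepsilon)\qquad\text{for all }j\le i\le L.$$

*Here $\widehat Z_i$ are the activations of the network $\widehat W$ prompted with $\delta$ at layer $j$. For $i\le l$, $Z_i^\delta=Z_i+\delta$. For $i>l$, $Z_i^\delta$ are the activations of the network $W$ prompted with $\delta$ at layer $l$.*

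The proof, in Appx. A.2, applies Lemma 1 to one block at a time, starting from block $l$.

To state the consequence for learning, fix $\eta_*\ge0$ and a family of tasks. Call a prompt at layer $l$ *neutral* if $D_i(\delta)\le\eta_*$ for all $i\le l$. Let $\mathrm{SC}_l(\rho)$ be the least sample size at which some learner of neutral prompts at layer $l$ has risk at most $\rho$ on every task in the family.

**Corollary 1 (shallow layers need no more samples).** *Let $j<l$. For every learner $\mathcal A$ at layer $l$ there is a learner $\mathcal A'$ at layer $j$ that uses the same sample and satisfies, on every task,*

$$|\mathrm{Risk}(\mathcal A')-\mathrm{Risk}(\mathcal A)|\le\Lambda\Gamma(\eta+C\varepsilon),$$

*where $\eta$ is computed for the output of $\mathcal A$. In particular,*

$$\mathrm{SC}_j\big(\rho+\Lambda\Gamma(\eta_*+C\varepsilon)\big)\le \mathrm{SC}_l(\rho).$$

The learner $\mathcal A$ may be SGD, exact empirical risk minimization, or an oracle that knows the task. The corollary therefore compares expressive power as well as sample complexity.

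**Neutral prompts in ViTs.** Now let every $H_i$ be the token-wise normalization $z\mapsto z/\max(1,\|z\|_2)$. Write $Z_i=U+X_i$, where $U$ is a fixed positional embedding with $U^\top U=I$. We call $X_i$ the *content*, and put

$$\omega^2=\sum_{i<L}\mathbb E\,\|U^\top X_i\|_\mu^2 .$$

Suppose that the patch embedding and the output projections are also drawn as normalized Gaussian matrices. Each is independent of its own input, so on average it sends a fraction $P/d$ of that input's energy into the span of $U$. For bounded inputs and fixed depth, $\omega^2$ then has mean $O(P/d)$.

**Lemma 2.** *For every $d\times P$ matrix $U'$ with orthonormal columns,*

$$D_i(U'-U)\le6\|U^\top X_{i-1}\|_\mu+2\|U'^\top X_{i-1}\|_\mu .$$

For a uniformly random $U'$, the last norm has mean square $(P/d)\|X_{i-1}\|_\mu^2$. So when $\omega$ and $P/d$ are small, most reorientations of the positional embedding are neutral. Reorientations form a family of dimension $dP-P(P+1)/2$, out of a total of $dP$. This leads to a statement with no hypothesis on distortion.

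**Theorem 2 (almost all of a ViT prompt can be moved to the first layer).** *In the setting above, fix $K$, $L$ and $1\le l\le L$. Assume $\|X_0\|_\mu\le1$ and $F_i(0)=0$, and let $P/d\to0$ and $\omega\to0$. Let $\delta$ be any random prompt with $\|\delta\|_{\rm op}\le1$. There are weights $\widehat W$, with $(S,\widehat W)$ distributed as $(S,W)$, and matrices $\delta_1,\delta_0$ with the following properties. Let $\widehat Z_i=U+\delta_1+\widehat X_i$ be the activations of $\widehat W$ prompted with $\delta_1$ at layer 0.*

1. *$\|\delta_1\|\le\sqrt2\,\|\delta\|$.*
2. *The columns of $\delta_0$ lie in $\operatorname{span}U+\widehat T$. Here $\widehat T$ is spanned by the eigenvectors of $\sum_{i<l}\mathbb E_x\widehat X_i\widehat X_i^\top$ with eigenvalue at least $\omega+\varepsilon$, and $\mathbb E\dim\widehat T=o(d)$.*
3. *$\mathbb E\,\|(\widehat Z_l+\delta_0)-(Z_l+\delta)\|_\mu\to0$, uniformly in $\mu$ and $\delta$.*

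*Consequently, every learner of such prompts at layer $l$ is matched, up to $o(\Lambda)$ in risk and with the same sample, by a learner of $\delta_1$ at layer 0 and $\delta_0$ at layer $l$.*

The proofs of Lemma 2 and Theorem 2 are in Appx. A.3. Within this budget, a deep prompt can gain over a first-layer prompt only by acting along the positional embedding or the leading principal directions of the activations. Subtracting the mean activation is an example.

**Both error terms are necessary.** The next result, proved in Appx. A.4, shows that $P=o(d)$ is the exact condition for relocation.

**Proposition 1.** *Take $L=1$, $F_1$ the identity, and the loss $-\|Z_1\|$.*

1. *For all $P\le d$ there are a block and a set of zero-distortion prompts such that, over this set, the optimal risk at layer 1 is smaller than that at layer 0 by at least $c\sqrt{P/d}$.*
2. *For $P=1$ there is a block such that, over all prompts, this gap tends to 1 as $d\to\infty$.*

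## 6 Theoretical Analyses for the Architecture Effect

Relocation uses the identity path, which in a ViT runs through the whole network. A CNN interrupts this path when it pools and changes its number of channels.

**Stem assumption.** Suppose that a prompt $\delta$ is placed anywhere before the residual stage, and that the stage receives

$$Z_0=W_0\,\Phi(x,\delta),\qquad \Phi(x,\delta)=\frac1J\sum_{u=1}^J\Phi_u(x,\delta).$$

Here $W_0$ is an independent $d\times q$ normalized Gaussian matrix with $q\le4d$, now included in $W$. The index $u$ runs over the offsets in an average-pooling window. The local features $\Phi_u$ are arbitrary $q\times P$ matrices with $\|\Phi_u\|\le1$. Each depends on at most $b\ge1$ bits of the prompt, namely the entries in its receptive fields. Put

$$k=b+\log J,\qquad D_0(\delta)=\min_{O\text{ orthogonal}}\|\Phi(\cdot,\delta)-O\,\Phi(\cdot,0)\|_\mu .$$

**Theorem 3 (a local stem prompt can be deleted).** *For every random stem prompt $\delta$ there are weights $\widehat W$, differing from $W$ only in $W_0$, such that $(S,\widehat W)$ has the law of $(S,W)$ and*

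$$\mathbb E\,\|W_0\Phi(\cdot,\delta)-\widehat W_0\Phi(\cdot,0)\|_\mu\le4\big(\mathbb ED_0(\delta)^2\big)^{1/2}+C(k/d)^{1/4}.$$

*Every learner of a stem prompt and a head is matched, up to $\Lambda\Gamma$ times this bound, by a learner of the head alone.*

The total size of the prompt does not enter. Thus, when $k\ll d$, a low-distortion stem prompt adds nothing to training the head, even if it has more parameters than a deep prompt.

**The resulting profile is strict.** Take $F_i=\alpha\cdot\mathrm{id}$ with $\alpha>0$, $H_i=H$ and $n_i=q_i=d$. Let the output be $f=\langle g,Z_L\mathbf 1/P\rangle$ for an independent frozen head $g\sim N(0,I/d)$, and let the labels be $\pm1$ with mean zero. The *gain* of a location is

$$\mathbb E\sup_\delta\ \mathbb E_{x,y}\,\big[y\,(f_\delta(x)-f_0(x))\big],$$

where $f_\delta$ is the output with $\delta$ at that location. No condition on distortion is imposed.

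**Proposition 2.** *There is $w\ge0$, independent of $\alpha$, $l$ and $L$, such that*

$$\big|\mathrm{Gain}_l-\alpha w\sqrt{L-l}\big|\le32\alpha^2L^2,\qquad \mathrm{Gain}_{\rm stem}\le C(1+4\alpha)^L(k/d)^{1/4}.$$

*There are examples with $w\ge c$ for all $d$.*

If $\alpha<w/(128L^{5/2})$, the gain decreases strictly along the stage. If also $\alpha$ and $L$ are fixed, $w\ge c$ and $k/d\to0$, the unique best location is **the first layer of the last stage**. Theorem 3 and Proposition 2 are proved in Appx. A.5.

This suggests that the two observed preferences follow one rule. A ViT has a single stage, so the rule selects a shallow layer. The last stage of ResNet-101 consists of blocks 31 to 33, and Zhang et al. (2026) report their best accuracy at layer 31.

**Limitations and discussions.** One matrix per block must be Gaussian and independent of the remaining weights. The theorems therefore do not cover fully trained networks, and the agreement with experiments is qualitative. The converted learner uses $\mu$ and is not claimed to be efficient. The factor $\Gamma$ is exponential in depth unless $K=O(1/L)$, and the rate $\varepsilon$ does not match the lower bound $\sqrt{P/d}$. The stem results require small receptive fields, and they do not account for the shallow preference reported for Swin Transformers.

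## 7 Conclusion

In a wide residual network with one Gaussian matrix per block, the feedback caused by moving a prompt to an earlier layer costs nothing asymptotically, beyond the change that the prompt makes to the geometry of the features. This holds for every task and every learner, provided that there are far fewer tokens than channels. In ViTs, all but a vanishing fraction of the coordinates of a prompt can be moved to the first layer. A pooled transition after local features reverses the comparison. It remains open whether relocation can be done efficiently, and whether it extends to trained weights.

# Appendix

## A Theoretical details

A matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables, and $\gamma$ denotes its law. We write $\mathsf W_2$ for the Wasserstein distance in the Frobenius norm. We use four known facts.

**(F1)** $\mathsf W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ for every probability measure $\nu$ (Talagrand, 1996).

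**(F2)** Let $Y$ be standard Gaussian and let $\xi$ be any random variable. There is a standard Gaussian $\widetilde Y$, independent of $\xi$, with $\mathbb E\|Y-\widetilde Y\|_F^2\le2I(Y;\xi)$. To see this, apply (F1) to the conditional law of $Y$ given $\xi$ and average.

**(F3)** A normalized Gaussian $n\times q$ matrix with $q\le4n$ has $\mathbb E\|W\|_{\rm op}^2\le16$. Indeed, the norm has mean at most $1+\sqrt{q/n}$ and variance at most $1/n$ (see Vershynin, 2018).

**(F4)** The unit ball of an $m$-dimensional normed space has an $h$-net with at most $(1+2/h)^m$ points.

New variables are added by sampling from conditional laws, which leaves the joint law of the existing variables unchanged. Optimal couplings can be chosen measurably in any conditioning variables (Villani, 2009, Corollary 5.22).

### A.1 Proof of Lemma 1

We first prove two lemmas. Throughout, $1\le r\le\min(n,q)$, and a *frame* is a $q\times r$ matrix with orthonormal columns.

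**Lemma 3 (planting).** *Let $G$ be an $n\times r$ standard Gaussian matrix, and let $V$ be a random frame that depends on $G$ arbitrarily. Let $Y$ be an $n\times q$ standard Gaussian matrix independent of $(V,G)$. Then the law $\nu$ of*

$$Y^*=GV^\top+Y(I-VV^\top)$$

*satisfies $\mathsf W_2(\nu,\gamma)^2\lesssim r^2\log(en/r)$.*

**Proof.** *Smoothing.* Put $\kappa=r/n$ and $\rho=\sqrt{1-\kappa}$. Keeping $V$ unchanged, replace $G$ in the formula for $Y^*$ by $\rho G+\sqrt\kappa\,G_0$, where $G_0$ is a fresh standard Gaussian matrix. The mean squared change is $2(1-\rho)nr\le2r^2$. By (F1), it suffices to show that the new law has divergence $\lesssim r^2\log(en/r)$ from $\gamma$.

Let $m(y,g)$ be the density at $y$ of $N(\rho g,\kappa I)$ with respect to the standard Gaussian law on $\mathbb R^{n\times r}$. This is the Mehler kernel, and it is symmetric in $(y,g)$. With respect to $\gamma$, the new law has density

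$$f(w)=\mathbb E_{V,G}\,m(wV,G).$$

By Jensen's inequality, its divergence is at most $\log\int f^2\,d\gamma$.

*Second moment.* For an $r\times r$ matrix $Q$ with $\|Q\|_{\rm op}\le1$, put

$$\Sigma_Q=\begin{pmatrix}I&\rho^2Q\\ \rho^2Q^\top&I\end{pmatrix}\succeq\kappa I .$$

Let $p_Q$ be the Lebesgue density of an $n\times2r$ matrix with independent $N(0,\Sigma_Q)$ rows. Let $\phi$ be the standard Gaussian density on $\mathbb R^{n\times r}$. For fixed frames $V,V'$,

$$\int m(wV,g)\,m(wV',g')\,d\gamma(w)=\frac{p_{V^\top V'}(g,g')}{\phi(g)\phi(g')}.$$

Indeed, by the symmetry of $m$, the left side is the density relative to $\phi\otimes\phi$ of the pair $(\rho wV+\sqrt\kappa\,G_1,\ \rho wV'+\sqrt\kappa\,G_2)$, where $w,G_1,G_2$ are independent standard Gaussian matrices.

Let $(V',G')$ be an independent copy of $(V,G)$. The pair $(G,G')$ has density $\phi\otimes\phi$, so

$$\int f^2\,d\gamma=\mathbb E\,\frac{p_{V^\top V'}(G,G')}{\phi(G)\phi(G')}\le\iint\sup_{\|Q\|_{\rm op}\le1}p_Q(g,g')\,dg\,dg'. \tag{2}$$

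The right side does not depend on how $V$ was chosen.

*Bounding the integral.* Take a $\kappa^2/2$-net of the operator-norm unit ball with at most $(5/\kappa^2)^{r^2}$ points. If $Q'$ is the net point nearest to $Q$ and $\tau=\kappa/2$, then

$$(1-\tau)\Sigma_{Q'}\preceq\Sigma_Q\preceq(1+\tau)\Sigma_{Q'} .$$

Use the left inequality for the determinant and the right one for the exponent. They show that $p_Q$ is at most $\big(\frac{1+\tau}{1-\tau}\big)^{nr}\le e^{2r^2}$ times the density with row covariance $(1+\tau)\Sigma_{Q'}$. Summing over the net bounds (2) by $(5e^2/\kappa^2)^{r^2}$. ∎

The next lemma installs the planted columns in a given matrix, which may itself depend on them.

**Lemma 4 (patching).** *Let $q\le4n$. Let $Y$ and $G$ be standard Gaussian matrices of sizes $n\times q$ and $n\times r$, and let $V$ be a random frame. Their joint law is arbitrary. There is a standard Gaussian $Y'$ with*

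$$\mathbb E\|Y'-Y\|_F^2\lesssim nr\log\frac{en}{r},\qquad \mathbb E\|Y'V-G\|_F^2\lesssim r^2\log\frac{en}{r}.$$

**Proof.** Put $h=\sqrt{r/n}$. Round the $(q+n)r$ entries of $\sqrt q\,V$ and $G$ to the nearest multiples of $h$, and let $\xi$ be the resulting integer vector. The entries have average mean square 1. Comparing with the product law proportional to $e^{-h\|\xi\|_1}$ bounds the entropy of $\xi$ by

$$(q+n)r\Big(\frac32+\log\frac3h\Big)\lesssim nr\log\frac{en}r .$$

By (F2) there is a standard Gaussian $\widetilde Y$, independent of $\xi$, with $\mathbb E\|\widetilde Y-Y\|_F^2\lesssim nr\log(en/r)$.

Using fresh randomness, draw $(\widetilde V,\widetilde G)$ from the conditional law of $(V,G)$ given $\xi$. This pair has the law of $(V,G)$ and is independent of $\widetilde Y$. It lies in the same rounding cell as $(V,G)$, so

$$\|\widetilde G-G\|_F^2\le r^2,\qquad\|\widetilde V-V\|_F^2\le r^2/n .$$

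Put $Y^*=\widetilde G\widetilde V^\top+\widetilde Y(I-\widetilde V\widetilde V^\top)$. Then $\mathbb E\|Y^*-\widetilde Y\|_F^2=2nr$. Lemma 3 gives a standard Gaussian $Y'$ with $\mathbb E\|Y'-Y^*\|_F^2\lesssim r^2\log(en/r)$. The first claim follows from the triangle inequality. The second follows from $\mathbb E\|Y'\|_{\rm op}^2\le16n$ and the identity

$$Y'V-G=Y'(V-\widetilde V)+(Y'-Y^*)\widetilde V+(\widetilde G-G).\qquad∎$$

**Proof of Lemma 1.** Multiply $W$ by $\sqrt n$, so that it is standard Gaussian and the desired bounds gain a factor $n$. After multiplying $W$ and $O$ on the right by a fixed orthogonal matrix, we may assume that $M=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_q)$. Note that $\lambda_a\le1/a$. Write $A_{\le r}$ for the first $r$ columns of $A$.

*The polynomial bound.* Let $r=\min\{q,\lceil(B/\log n)^{1/3}\rceil\}$, and write $W=[G,T]$ with $G=W_{\le r}$. Since $G$ and $T$ are independent, $I(T;(O,G))\le B$. By (F2) there is a standard Gaussian $\widetilde T$, independent of $(O,G)$, with $\mathbb E\|\widetilde T-T\|_F^2\le2B$.

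The matrix $Y^*=[G,\widetilde T]O^\top$ has the law in Lemma 3 with $V=O_{\le r}$. Let $\widehat W$ be a standard Gaussian matrix optimally coupled to it. Then

$$\widehat WO-W=(\widehat W-Y^*)O+[0,\widetilde T-T].$$

The weighted squared error is $\lesssim r^2\log n+B/r$, and the second term is absent if $r=q$. This is $\lesssim(B^2\log n)^{1/3}$.

*The logarithmic bound.* Fix $s\in[t/2,t]$, to be chosen below. For $k\ge0$ put

$$s_k=2^ks,\qquad r_k=\min\{q,\lfloor ne^{-s_k}\rfloor\},\qquad \beta_k=n^2s_ke^{-s_k},$$

and put $r_{-1}=q$. Since $t\ge\log16$, we have $s_k\ge1$ and $\beta_{k+1}\le\beta_k/2$.

By (F2), choose a standard Gaussian $\widetilde W$ independent of $O$ with $\mathbb E\|\widetilde W-W\|_F^2\le2B\le2\beta_0$. Then $Y_0=\widetilde WO^\top$ is standard Gaussian. If $r_k\ge1$, obtain $Y_{k+1}$ from $Y_k$ by Lemma 4 with $G=W_{\le r_k}$ and $V=O_{\le r_k}$. Otherwise put $Y_{k+1}=Y_k$. The sequence is eventually constant, and its final value $\widehat W$ is standard Gaussian.

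Both bounds in Lemma 4 increase with $r\le n$. Hence, for every $k\ge0$,

$$\mathbb E\|Y_{k+1}-Y_k\|_F^2\lesssim\beta_k,\qquad\mathbb E\|(Y_kO-W)_{\le r_{k-1}}\|_F^2\lesssim\beta_k .$$

The triangle inequality and the geometric decay of $\beta_k$ give

$$\mathbb E\|(\widehat WO-W)_{\le r_{k-1}}\|_F^2\lesssim\beta_k. \tag{3}$$

Each column index $a$ lies in exactly one interval $(r_k,r_{k-1}]$, and then $a>ne^{-s_k}$. Call $a$ *bad* if $a<s_k^2\,ne^{-s_k}$. By (3) and $\lambda_a\le1/a$, the columns that are not bad contribute

$$\lesssim\sum_{k\ge0}\frac{\beta_k}{s_k^2\,ne^{-s_k}}=\sum_{k\ge0}\frac n{s_k}\le\frac{4n}t$$

to the weighted squared error. By (F3), a bad column contributes $\lesssim n\lambda_a$.

It remains to choose $s$. If $a$ is bad and $u=\log(n/a)$, then for some $k$,

$$u<2^ks<u+2\log(2^kt).$$

The set of such $s$ has length at most $\sum_k2^{1-k}\log(2^kt)\lesssim\log t$. For $s$ uniform on $[t/2,t]$, the bad columns therefore have expected total weight $\lesssim(\log t)/t$. Fix a value of $s$ that attains this bound. ∎

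### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Put $\kappa=P/d$. The definition of $\varepsilon$ gives $\varepsilon^2\ge c\kappa^{1/3}$.

*Discretization.* Let $\theta$ be the point nearest to $\delta$ in a fixed $\kappa$-net of the prompt ball. By (F4), $\theta$ takes at most $e^B$ values, where $B=4dP\log(5/\kappa)\ge n_i$.

Suppose first that $\kappa$ is below a small absolute constant. Then $n_i^2/B\ge\kappa^{-1/2}\ge16$. The function $u\mapsto\log\log u/\log u$ decreases for $u\ge16$, and $B\lesssim dP\log d$. So the bound in Lemma 1 is $\lesssim\varepsilon^2$.

*Replacing the matrices.* Put $\widehat W_i=W_i$ for $i>l$ and for $i\le j$. We construct $\widehat W_i$ for $i=l,l-1,\dots,j+1$ in turn. Let

$$\mathcal G_i=(S,W_1,\dots,W_{i-1},\widehat W_{i+1},\dots,\widehat W_L).$$

The induction hypothesis is that $\mathcal G_i$ together with $W_i$ has the original joint law of the sample and the weights.

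Condition on $\mathcal G_i$. Then $W_i$ is normalized Gaussian, and $h=H_i(Z_{i-1})$ is a fixed function of $x$. The matrix $M=P^{-1}\mathbb E_xhh^\top$ has trace at most 1, and $\|Ah\|_\mu=\|AM^{1/2}\|_F$ for every $A$. For each net point fix a rotation attaining its distortion $D_i$, and let $O$ be the one attached to $\theta$.

Apply Lemma 1 to the conditional law of $(W_i,O)$. The resulting $\widehat W_i$ is normalized Gaussian given $\mathcal G_i$, which continues the induction. Since $H_i$ is 1-Lipschitz, $\|H_i(Z_{i-1}+\delta)-Oh\|_\mu\le D_i(\delta)+2\kappa$. Therefore

$$e_i:=\|\widehat W_iH_i(Z_{i-1}+\delta)-W_ih\|_\mu\le\|\widehat W_i\|_{\rm op}\big(D_i(\delta)+2\kappa\big)+\chi_i, \tag{4}$$

where $\chi_i=\|(\widehat W_iO-W_i)M^{1/2}\|_F$ satisfies $\mathbb E\chi_i^2\lesssim\varepsilon^2$.

If $\kappa$ is above the constant, then $\varepsilon\ge c$. In that case take $\widehat W=W$, and (4) holds with $\chi_i=2\|W_i\|_{\rm op}$.

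*Propagating the error.* Let $u_i=\|\widehat Z_i-Z_i^\delta\|_\mu$, and put $e_i=0$ for $i>l$. Then $u_j=0$, and (1) gives

$$u_i\le(1+K\|\widehat W_i\|_{\rm op})\,u_{i-1}+Ke_i .$$

Unroll this recursion. The matrices $\widehat W_i$ are independent, so Cauchy–Schwarz, (F3) and (4) give

$$\mathbb Eu_m\le\sum_{i=j+1}^mK(1+4K)^{m-i}\big(4\eta+8\kappa+C\varepsilon\big)\le\Gamma(\eta+C'\varepsilon)$$

for an absolute constant $C'$. ∎

**Proof of Corollary 1.** Apply Theorem 1 to the output $(\delta,a)$ of $\mathcal A$. Given a sample $s$ and weights $w$, let $\mathcal A'$ draw $(\delta,a)$ from its conditional law given $S=s$ and $\widehat W=w$. The construction above was made conditionally on $S$, so this rule depends on the task only through $\mu$.

Since $(S,\widehat W)$ has the law of $(S,W)$, a run of $\mathcal A'$ has the law of $(S,\widehat W,\delta,a)$. The two risks therefore differ by at most $\Lambda\,\mathbb E\|\widehat Z_L-Z_L^\delta\|_\mu$.

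Finally, the distortions $D_1,\dots,D_j$ involve only weights that were not changed. So $\mathcal A'$ outputs neutral prompts whenever $\mathcal A$ does. ∎

### A.3 Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Write $U^\top U'=AQ$ with $A\succeq0$ and $Q$ orthogonal, and put $N=(I-UU^\top)U'Q^\top$. Then $U'=(UA+N)Q$ and $A^2+N^\top N=I$. Define

$$R_0=I+(UA+N-U)U^\top-\big(U+N(I+A)^{-1}\big)N^\top .$$

With respect to $\operatorname{span}U$ and its orthogonal complement, this is the orthogonal block matrix

$$\begin{pmatrix}A&-N^\top\\ N&(I-NN^\top)^{1/2}\end{pmatrix}.$$

Hence $R=R_0\big(I+U(Q-I)U^\top\big)$ is orthogonal and $RU=U'$. For any $X$,

$$\|(R-I)X\|\le4\|U^\top X\|+2\|N^\top X\|\le6\|U^\top X\|+2\|U'^\top X\|,$$

where we used $N^\top=QU'^\top-AU^\top$. Normalization is 1-Lipschitz and commutes with $R$. So, with $X=X_{i-1}$,

$$D_i(U'-U)\le\|H_i(U'+X)-H_i(U'+RX)\|_\mu\le\|(R-I)X\|_\mu .\qquad∎$$

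**Proof of Theorem 2.** We condition on $S$ and on the weights above layer $l$, and work with the first $l$ blocks. All bounds are uniform in this conditioning. The constant $C'$ depends only on $K$ and $L$.

*Splitting the prompt.* Put $\zeta=\omega+\varepsilon\to0$, and let $m$ be the largest integer with $m^{2m}\le\zeta^{-1/2}$. Then $m\to\infty$. Define

$$M=\frac1P\sum_{i<l}\mathbb E_xX_iX_i^\top,\qquad\lambda_k=\frac{\zeta m^{2k}}P\quad(0\le k\le m).$$

Note that $\zeta\le P\lambda_k\le\sqrt\zeta$. For $k<m$, project the columns of $\delta$ onto the spectral subspaces of $M$ for $[0,\lambda_k)$, $[\lambda_k,\lambda_{k+1})$ and $[\lambda_{k+1},\infty)$. This gives $\delta=\delta_{\rm lo}+\delta_{\rm mid}+\delta_{\rm hi}$. The middle intervals for different $k$ are disjoint and $\|\delta\|\le1$. So we can fix $k$ with $\mathbb E\|\delta_{\rm mid}\|^2\le1/m$.

*Relocating the low part.* Put

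$$N=(I-UU^\top)\delta_{\rm lo},\quad A=(I-N^\top N)^{1/2},\quad U'=UA+N,\quad\delta_1=U'-U.$$

These are well defined because $\|N\|_{\rm op}\le1$, and $U'$ has orthonormal columns. Since $1-\sqrt{1-\sigma^2}\le\sigma$ on $[0,1]$, we have $\|\delta_1\|^2\le2\|N\|^2$. This proves item 1.

For $i<l$ we have $\|\delta_{\rm lo}^\top X_i\|_\mu^2\le\operatorname{tr}(\delta_{\rm lo}^\top M\delta_{\rm lo})\le P\lambda_k$. Hence

$$\|U'^\top X_i\|_\mu\le2\|U^\top X_i\|_\mu+\sqrt{P\lambda_k}.$$

By Lemma 2, the prompt $\delta_1$ has $\eta\le10\omega+2\sqrt{P\lambda_k}$. Theorem 1 with $j=0$ gives $\widehat W$ such that

$$\mathbb E\|\widehat X_i-X_i\|_\mu\le C'\sqrt{P\lambda_k}\le C'\zeta^{1/4}\qquad(i\le l). \tag{5}$$

*Locating the high part.* Define an operator $\mathbf X$ from $\bigoplus_{i<l}L^2(\mu;\mathbb R^P)$ to $\mathbb R^d$ by

$$\mathbf X\psi=P^{-1/2}\sum_{i<l}\mathbb E_xX_i(x)\psi_i(x),$$

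and define $\widehat{\mathbf X}$ in the same way from $\widehat X_i$. Then $\mathbf X\mathbf X^*=M$ and $\|\widehat{\mathbf X}-\mathbf X\|_{\rm HS}^2=\sum_{i<l}\|\widehat X_i-X_i\|_\mu^2$. With $\Psi=\mathbf X^*M^+\delta_{\rm hi}$, where $M^+$ is the pseudoinverse, we have $\delta_{\rm hi}=\mathbf X\Psi$ and $\|\Psi\|_{\rm op}\le\lambda_{k+1}^{-1/2}$.

Let $\widehat\Pi$ be the projection onto $\widehat T$, which is the spectral subspace of $\widehat{\mathbf X}\widehat{\mathbf X}^*$ for $[\lambda_0,\infty)$. Then

$$\|(I-\widehat\Pi)\delta_{\rm hi}\|\le\|(\mathbf X-\widehat{\mathbf X})\Psi\|+\|(I-\widehat\Pi)\widehat{\mathbf X}\Psi\|\le\frac{\|\mathbf X-\widehat{\mathbf X}\|_{\rm HS}}{\sqrt{P\lambda_{k+1}}}+\sqrt{\frac{\lambda_0}{\lambda_{k+1}}}.$$

By (5), the expectation is at most $C'/m$.

*Conclusion.* Put $\delta_0=\widehat\Pi\delta_{\rm hi}+U(U^\top\delta_{\rm lo}+I-A)$. Then

$$\delta-\delta_1-\delta_0=\delta_{\rm mid}+(I-\widehat\Pi)\delta_{\rm hi}.$$

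Together with (5), this bounds the error in item 3 by $C'(\zeta^{1/4}+m^{-1/2})\to0$.

For item 2, the assumptions give $\|\widehat X_i\|_\mu\le1+K\sum_{a\le i}\|\widehat W_a\|_{\rm op}$. Thus $\mathbb E\operatorname{tr}\widehat{\mathbf X}\widehat{\mathbf X}^*\le C'$, and

$$\mathbb E\dim\widehat T\le C'P/\zeta\le C'P\,(d/P)^{1/6}=o(d).$$

Finally, the blocks above $l$ multiply the error by at most $\prod_{a>l}(1+K\|W_a\|_{\rm op})$. This factor is fixed by our conditioning and has mean at most $\Gamma$. The statement about learners follows as in Corollary 1, by sampling $(\delta_1,\delta_0,a)$ given $(S,\widehat W)$. ∎

### A.4 Proof of Proposition 1

In both parts there is a single image, and $W$ is $d\times d$.

*Part 1.* Let $Z_0=U$ have orthonormal columns, and let $H$ be the token-wise normalization. Take the prompts $UQ-U$ with $Q$ an orthogonal $P\times P$ matrix. They have norm at most 2 and zero distortion.

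At layer 0 the output is $(U+WU)Q$, whose norm does not depend on $Q$. At layer 1 the output is $UQ+WU$. Put $G=U^\top WU$, and let $Q$ be its polar factor. The squared norms of the two outputs then differ by $2\xi$, where

$$\xi=(\|G\|_*-\operatorname{tr}G)/P\ge0$$

and $\|\cdot\|_*$ is the nuclear norm. Each output has norm at most $v=1+\|WU\|$, so the norms differ by at least $\xi/v$.

From $\|G\|_F^2\le\|G\|_*\|G\|_{\rm op}$ and Cauchy–Schwarz,

$$\mathbb E\xi=\frac{\mathbb E\|G\|_*}{P}\ge\frac{(\mathbb E\|G\|_F)^2}{P\,\mathbb E\|G\|_{\rm op}}\ge c\sqrt{P/d}.$$

Also $\mathbb E\xi^2\le4\,\mathbb E\|G\|_F^2/P=4P/d$ and $\mathbb Ev^2\le4$. Two more uses of Cauchy–Schwarz give $\mathbb E[\xi/v]\ge(\mathbb E\xi)^2/\mathbb E[\xi v]\ge c\sqrt{P/d}$.

*Part 2.* Let $Z_0=0$ and $H(z)=(1-\|z\|/2)_+\,e_1$, and put $v=\|We_1\|$. A prompt at layer 0 gives an output of norm at most $\|\delta\|+(1-\|\delta\|/2)v\le\max(2,v)$, and this value is attained. A prompt at layer 1 attains $2+v$. The gap is $\mathbb E\min(2,v)\to1$. ∎

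### A.5 Proofs of Theorem 3 and Proposition 2

The two bounds involving $k$ are immediate if $k>d$, so assume $k\le d$. Put $t=\lceil\sqrt{d/k}\,\rceil$.

Fix a stem prompt $\delta$ and sample $u_1,\dots,u_t$ independently and uniformly. The average $t^{-1}\sum_s\Phi_{u_s}(\cdot,\delta)$ has expected squared distance at most $1/t$ from $\Phi(\cdot,\delta)$. So one of these averages, which we call $\Theta_\delta$, satisfies

$$\|\Theta_\delta-\Phi(\cdot,\delta)\|_\mu\le t^{-1/2}. \tag{6}$$

As $\delta$ varies, $\Theta_\delta$ takes at most $(J2^b)^t\le e^{tk}$ values.

**Proof of Theorem 3.** Let $O$ be a rotation that minimizes $\|\Theta_\delta-O\Phi(\cdot,0)\|_\mu$, chosen as a function of $\Theta_\delta$. By (6),

$$\|\Phi(\cdot,\delta)-O\Phi(\cdot,0)\|_\mu\le D_0(\delta)+2t^{-1/2}.$$

Condition on $S$ and $W_1,\dots,W_L$. By (F2) there is a normalized Gaussian $\widetilde W$, independent of $O$, with $\mathbb E\|\widetilde W-W_0\|_F^2\le2tk/d$. Then $\widehat W_0=\widetilde WO$ is normalized Gaussian under this conditioning, and

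$$\|W_0\Phi(\cdot,\delta)-\widehat W_0\Phi(\cdot,0)\|_\mu\le\|W_0\|_{\rm op}\big(D_0(\delta)+2t^{-1/2}\big)+\|W_0-\widetilde W\|_F .$$

Taking expectations proves the bound. To pass to the output, multiply by $\prod_{i\ge1}(1+K\|W_i\|_{\rm op})$ and use Cauchy–Schwarz. The new learner samples the head from its conditional law given $(S,\widehat W)$. ∎

**Proof of Proposition 2.** *The stage.* With the prompt at layer $l$,

$$Z_L^\delta-Z_L=\delta+\alpha\sum_{i>l}W_i\big(H(Z^\delta_{i-1})-H(Z_{i-1})\big).$$

The term $\delta$ does not affect the gain, because $\mathbb Ey=0$. Put $\sigma=\sum_{i\ge1}\|W_i\|_{\rm op}$. The two arguments of $H$ are within $\alpha\sigma$ of $Z_0+\delta$ and $Z_0$, respectively. Replacing them by these values changes the objective by at most $2\alpha^2\sigma^2\|g\|_2$, uniformly in $\delta$. This quantity has mean at most $32\alpha^2L^2$. Since $\sum_{i>l}W_i$ has the law of $\sqrt{L-l}\,W_1$, the first claim holds with

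$$w=\mathbb E\sup_\delta\,\langle g,W_1m(\delta)\rangle,\qquad m(\delta)=\mathbb E_{x,y}\,y\big(H(Z_0+\delta)-H(Z_0)\big)\mathbf 1/P .$$

*The stem.* Given $W$, the map $v$ from the stem output $\Phi$ to $\mathbb E_{x,y}\,yZ_L\mathbf 1/P$ is Lipschitz with constant

$$A=\|W_0\|_{\rm op}\prod_{i\ge1}(1+\alpha\|W_i\|_{\rm op}).$$

By (6), replacing $\Phi(\cdot,\delta)$ with $\Theta_\delta$ changes the objective by at most $A\|g\|_2\,t^{-1/2}$. What remains is the maximum of at most $e^{tk}$ centered Gaussian variables $\langle g,v(\Theta_\delta)-v(\Phi(\cdot,0))\rangle$, each of variance at most $4A^2/d$. Its mean is at most $2A\sqrt{2tk/d}$. Now use $\mathbb EA\le4(1+4\alpha)^L$.

*An example.* Take $P=1$ and $\Phi(x,0)=ye_1$. Then $Z_0=y\,\xi/\sqrt d$ for a standard Gaussian vector $\xi$. Let $H$ act on each coordinate by $z\mapsto\min(|z|,d^{-1/2})$, and take prompts with entries $\delta_a=\pm\frac12d^{-1/2}$. The coordinate $m(\delta)_a$ changes sign with $\delta_a$, and

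$$|m(\delta)_a|=\frac{\big|\min(|\xi_a+\frac12|,1)-\min(|\xi_a-\frac12|,1)\big|}{2\sqrt d},$$

which has mean $c/\sqrt d$. Choose each sign so that $m(\delta)_a$ agrees in sign with $(W_1^\top g)_a$. The latter is independent of $\xi$ and has mean absolute value at least $c/\sqrt d$. Summing over the $d$ coordinates gives $w\ge c$. ∎
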